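# A Short Proof of Performance Improvement for Delay-aware BS-DTX Control and User Scheduling in Energy Harvesting Coordinated MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the performance improvement theorem of Cui, Lau and Wu for base station discontinuous transmission (BS-DTX) control and user scheduling. We work in their model, with finite buffers and independent i.i.d. arrivals of rate between 0 and 1. Treating batteries and data buffers alike, we show that their distributed policy is a MaxWeight rule. A telescoping sum then shows that it never costs more than the randomized base policy from which it is built. The original hypothesis for strict improvement turns out to be unsatisfiable, so we also prove strict improvement under each of two conditions that can be met. The first is that the all-off pattern never ties for the best BS-DTX decision. The second is that the base policy and the permanently silent network have different average costs. A four-state example shows that equality can occur when both conditions fail.

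## I. Introduction

A cellular network that harvests energy must decide which base stations (BSs) transmit and which mobile stations (MSs) they serve. Delay-optimal decisions depend on every battery and every data queue, and are too expensive to compute. In [1], Cui, Lau and Wu evaluate a randomized base policy flow by flow and derive a distributed two-timescale policy from it. Their main guarantee [1, Theorem 1] says that, if distinct actions have distinct transition laws at every state, the new policy has strictly smaller average cost than the base policy from every initial state.

The construction is one step of Howard's policy iteration [3], started from a policy whose value function decomposes. This idea goes back to Norman [4]. For example, the authors of [5] use it for call routing, and the authors of [6] use it for multicast scheduling. In [7], Cao and Guo derive multichain policy iteration from performance difference formulas. MaxWeight scheduling originates in [8], and weights taken from approximate value functions are studied in [9].

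However, a general policy improvement step need not lower the average cost strictly. The only proof of the strict statement known to us is the one in [1, Appendices C–E]. It adapts the proof of [2, Proposition 4.4.2], using the gain and bias of the new policy. Three issues arise.

- **Two controllers:** BS-DTX control and scheduling use different per-flow functions, and each battery appears in several flows. Both rules have to be related to one objective.
- **Several recurrent classes:** The new policy is not known to be unichain.
- **Strictness:** In [1], a positive one-step gain at every state is inferred from the distinctness of the transition laws. Distinct laws can nevertheless have equal values. Moreover, all actions have the same law when the network is empty.

In this paper, we settle the first two issues with one identity, which comes from the fact that a function of a binary service variable is affine. We need no gain–bias equations for the new policy, no policy iteration theorem and no lemma of [1]. We settle the third by looking at the emptiest state of a recurrent class. This gives Theorem 1, which contains [1, Theorem 1] and proves its conclusion under a satisfiable no-tie condition. The whole proof is in Appendices A and B. Theorem 2 is a further result that permits ties, provided that the cost of the base policy differs from that of the silent network.

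The decomposition and the telescoping sum are standard techniques [4]–[7]. We have not seen the strictness arguments or the example elsewhere. The learning algorithm and the stability analysis of [1] are not considered.

## II. System Models

This section restates the model of [1], with a common notation for energy and data.

### A. Physical Layer Model

Each BS $b\in\mathcal B$ has a nonempty set $\mathcal K_b$ of MSs, and $\mathcal K$ is the disjoint union of these sets. The BSs are grouped into clusters, and $\mathcal K^{(n)}$ is the set of MSs in cluster $n$.

In each slot, a pattern $\mathbf p\in\mathcal P\subseteq\{0,1\}^{\mathcal B}$ of active BSs is chosen without channel state information (CSI). Each cluster $n$ then observes its CSI $\mathbf H_n$ and chooses a schedule $\mathbf s_n$, which consists of one MS per active BS. Write $\mathbf H=(\mathbf H_n)$ and $\mathbf s=(\mathbf s_n)$.

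The set $\mathcal P$ contains $\mathbf 0$ and at least one other pattern. Both facts are part of the model in [1]. Definition 1 there requires the renewable power action to lie in $\mathcal P$ and to vanish when all batteries are empty, and Assumption 2 requires an action that can deliver a packet.

**Assumption 1 (Channel Model).** The channels are i.i.d. over slots. Given $(\mathbf H,\mathbf p,\mathbf s)$, MS $k\in\mathcal K^{(n)}$ is scheduled and meets its SINR threshold with a probability of the form $r_k(\mathbf H_n,\mathbf p,\mathbf s_n)$.

This per-cluster form is the one in which the distributed scheduler of [1] is defined.

### B. Source Model and Queue Dynamics

Let $i$ range over the disjoint union of $\mathcal B$ and $\mathcal K$. Queue $b$ is the battery of BS $b$, with capacity $N_b=N_E$. Queue $k$ is the data buffer of MS $k$, with capacity $N_k=N_Q$. Both capacities are positive integers. The state $\mathbf x=(x_i)$ lists the queue contents, and $\mathbf N=(N_i)$ is the full state.

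The *service vector* $\mathbf D$ is binary. We put $D_b=p_b$, and $D_k=1$ if MS $k$ is scheduled and meets its threshold, whether or not its buffer is empty. The next state is

$$x_i'=\min\{[x_i-D_i]^++A_i,\ N_i\}.\tag{1}$$

**Assumption 2 (Arrival Model).** The arrivals $A_i\in\{0,1,\dots\}$ are i.i.d. over slots, independent across queues and independent of the channels. Their means lie in $(0,1)$. Hence $a_i\triangleq\Pr[A_i=0]\in(0,1)$.

An active BS draws grid power exactly when its battery is empty. The cost of a slot is $c(\mathbf x,\mathbf D)=\sum_i c_i(x_i,D_i)$, where

$$c_b(j,d)=\gamma_b\,d\,\mathbf I[j=0],\qquad c_k(j,d)=\beta_kf(j).\tag{2}$$

Here $\beta_k,\gamma_b>0$ and $f$ is nondecreasing.

## III. Problem Formulation

This section defines the two policies to be compared.

### A. Randomized Base Policy

**Definition 1 (Randomized Base Policy).** In every slot, a randomized base policy draws $\mathbf p$ afresh from a fixed distribution on $\mathcal P$. It then draws a feasible $\mathbf s$ from a distribution that depends only on $(\mathbf H,\mathbf p)$.

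Fix any such policy. Let $\hat{\mathbb E}$ denote expectation under it and $\hat\theta$ its long-run average cost. Let $\mathbf m(\mathbf p)$ be the mean of $\mathbf D$ under pattern $\mathbf p$ and the base scheduler, and put $\mathbf m=\hat{\mathbb E}[\mathbf m(\mathbf p)]$. Let $\sigma_k(\mathbf p)$ be the probability that the base scheduler selects MS $k$ under $\mathbf p$. Then $\mathbf m(\mathbf 0)=\mathbf 0$ and $\sum_{k\in\mathcal K_b}\sigma_k(\mathbf p)=p_b$.

### B. Distributed Policy

Flow $k\in\mathcal K_b$ has state $y=(x_b,x_k)$. It pays its delay cost and its share of the grid cost:

$$\hat g_k(y,\mathbf p)=\beta_kf(x_k)+\gamma_b\sigma_k(\mathbf p)\mathbf I[x_b=0].$$

The per-flow Q-factor and post-decision potential of [1] are solutions of

$$\hat\theta_k+\hat{\mathbb Q}_k(y,\mathbf p)=\hat g_k(y,\mathbf p)+\hat{\mathbb E}\big[\hat{\mathbb Q}_k(y',\mathbf p')\mid y,\mathbf p\big],\tag{3}$$

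$$\hat\theta_k+\hat U_k(\tilde y)=\hat{\mathbb E}\big[\hat g_k(y,\mathbf p)+\hat U_k(\tilde y')\mid\tilde y\big].\tag{4}$$

In (3), primes refer to the next slot. In (4), arrivals take $\tilde y$ to $y$, and service then takes $y$ to $\tilde y'$.

**Definition 2 (Distributed Policy of [1]).** At state $\mathbf x$, choose

$$\mathbf p^*\in\arg\min_{\mathbf p\in\mathcal P}\sum_{k\in\mathcal K}\hat{\mathbb Q}_k(x_b,x_k,\mathbf p),\tag{5}$$

$$\mathbf s_n^*\in\arg\max_{\mathbf s_n}\sum_{k\in\mathcal K^{(n)}}r_k(\mathbf H_n,\mathbf p^*,\mathbf s_n)\Big(\hat U_k(e_b,x_k)-\hat U_k(e_b,[x_k-1]^+)\Big),\tag{6}$$

where $b$ is the BS of MS $k$ and $e_b=[x_b-p_b^*]^+$. Ties are resolved by any fixed stationary rule. The long-run average cost from $\mathbf x$ is denoted by $\hat\theta^*(\mathbf x)$.

## IV. Performance of the Distributed Policy

We first rewrite (5) and (6) using one weight per queue, and then compare the two policies. Assumptions 1 and 2 hold throughout.

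### A. MaxWeight Structure

For each queue $i$, consider the following equation for a scalar $\eta_i$ and a function $v_i$ on $\{0,\dots,N_i\}$:

$$\eta_i+v_i(j)=(1-m_i)F_i(j,0)+m_iF_i(j,1),\tag{7}$$

where

$$F_i(j,d)=c_i(j,d)+u_i([j-d]^+),\qquad u_i(j)=\mathbb E\big[v_i(\min\{j+A_i,N_i\})\big].$$

The *weight* of the queue is $w_i(j)=F_i(j,0)-F_i(j,1)$. Explicitly,

$$w_b(0)=-\gamma_b,\qquad w_k(0)=0,\qquad w_i(j)=u_i(j)-u_i(j-1)\quad(j\ge1).\tag{8}$$

Put $v(\mathbf x)=\sum_iv_i(x_i)$ and $\mathbf w(\mathbf x)=(w_i(x_i))_i$.

**Lemma 1 (MaxWeight Structure).** Equations (3), (4) and (7) are solvable, and determine their unknown functions up to additive constants. Moreover:

(a) For every state $\mathbf x$ and binary service vector $\mathbf d$,

$$c(\mathbf x,\mathbf d)+\mathbb E[v(\mathbf x')\mid\mathbf x,\mathbf d]-v(\mathbf x)=\hat\theta-\mathbf w(\mathbf x)\cdot(\mathbf d-\mathbf m).\tag{9}$$

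(b) The minimizers in (5) are the maximizers of $\mathbf w(\mathbf x)\cdot\mathbf m(\mathbf p)$. The schedule (6) maximizes $\mathbf w(\mathbf x)\cdot\mathbb E[\mathbf D\mid\mathbf H,\mathbf p^*,\mathbf s]$ over $\mathbf s$.

*Proof:* See Appendix A.

### B. Performance Improvement

**Theorem 1 (Performance Improvement).** For every randomized base policy, the distributed policy built from it has the following properties.

(a) $\hat\theta^*(\mathbf x)\le\hat\theta$ for all $\mathbf x$.

(b) If there is no state at which $\mathbf 0$ and another pattern both attain the minimum in (5), then $\hat\theta^*(\mathbf x)<\hat\theta$ for all $\mathbf x$.

(c) If distinct actions $(\mathbf p,\mathbf s)$ have distinct transition laws at every state, then $\hat\theta^*(\mathbf x)<\hat\theta$ for all $\mathbf x$.

*Proof:* See Appendix B.

**Remark 1 (Relation to the Original Theorem).** Part (c) is [1, Theorem 1] as stated. It holds vacuously, because its hypothesis fails at the empty state. The substance therefore lies in (a) and (b). In [1], the hypothesis serves to exclude ties between actions, and (b) needs to exclude only ties with the all-off pattern. Section V shows that merely exempting the empty state would make (c) false.

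### C. Performance Improvement with Ties

A network that never transmits fills all its queues, so its average cost is $\theta_{\rm off}\triangleq\sum_k\beta_kf(N_Q)$.

**Theorem 2 (Strict Improvement with Arbitrary Ties).** If $\hat\theta\ne\theta_{\rm off}$, then $\hat\theta^*(\mathbf x)<\hat\theta$ for all $\mathbf x$.

*Proof:* See Appendix C.

**Remark 2 (Interpretation of Theorem 2).** Every base policy that is cheaper than shutting the network down is strictly improved, whichever stationary rule resolves the ties. No condition on the transition laws is needed.

## V. Results and Discussions

We illustrate the hypotheses with one BS and one MS. Let $N_E=N_Q=1$, $f(j)=j$ and $\beta_k=1$, and write $\gamma=\gamma_b$. Both arrival processes are Bernoulli with mean $1/2$, every transmission succeeds, and the base policy transmits with probability $1/2$. Listing values at $j=0,1$, equation (7) is solved by

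$$\eta_b=\tfrac{\gamma}{6},\quad v_b=\big(\tfrac{2\gamma}{3},0\big),\qquad \eta_k=\tfrac23,\quad v_k=\big(0,\tfrac43\big).$$

Hence $w_b=(-\gamma,-\gamma/3)$, $w_k=(0,2/3)$, $\hat\theta=2/3+\gamma/6$ and $\theta_{\rm off}=1$. The distributed policy transmits when $w_b(x_b)+w_k(x_k)$ is positive and is silent when it is negative.

### A. Effect of Ties

Ties occur only for $\gamma\in\{2/3,2\}$. Theorem 1(b) gives strict improvement for all other $\gamma$, and Theorem 2 also covers $\gamma=2/3$. For $\gamma=2$, resolve the tie at $(1,1)$ in favor of silence. The policy then never transmits, and $\hat\theta^*(\mathbf x)=1=\hat\theta$. Some hypothesis is therefore necessary for strictness.

### B. Effect of Distinct Transition Laws

In this example, a full queue stays full under silence, and becomes empty with probability $1/2$ under transmission. The two actions thus have distinct transition laws at every state except $(0,0)$. The case $\gamma=2$ shows that this does not imply strict improvement.

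## VI. Summary

Under Assumptions 1 and 2, the distributed policy of [1] is a MaxWeight rule, and identity (9) shows that it is never worse than its base policy. It is strictly better if the all-off pattern never ties for the minimum in (5), or if $\hat\theta\neq\theta_{\rm off}$. Either condition can replace the unsatisfiable hypothesis of the original theorem.

## Appendix A: Proof of Lemma 1

We use a standard fact. *If a finite Markov chain with kernel $P$ has a state reachable from all states, then $\eta+v=g+Pv$ is solvable for every $g$, with $\eta$ unique and $v$ unique up to a constant.* To see this, take $g=0$. Evaluating at a maximum and a minimum of $v$ gives $\eta=0$. The sets of maximizers and minimizers are then closed under $P$, so both contain the reachable state and $v$ is constant. Thus the linear map $(\eta,v)\mapsto\eta+v-Pv$ has a one-dimensional kernel, and it is onto by counting dimensions.

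Under the base policy, the service vectors are i.i.d. and independent of the arrivals. Each queue or pair of queues is therefore a Markov chain, whether observed before or after service. From anywhere, it can reach the state in which the queues with $m_i>0$ are empty and the others are full: let arrivals occur only at the latter for long enough. The fact now applies to (7), to (4) and, after appending the freshly drawn pattern to the state, to (3).

*Part (a).* By (7) and the definition of $w_i$, for $d\in\{0,1\}$,

$$F_i(j,d)=\eta_i+v_i(j)-w_i(j)(d-m_i).\tag{10}$$

Summing over $i$ gives (9) with $\sum_i\eta_i$ in place of $\hat\theta$. Under the base policy, the last term of (9) has mean zero and the $v$ terms telescope over time. Hence $\sum_i\eta_i=\hat\theta$.

*Part (b).* For $k\in\mathcal K_b$, put $\kappa_k=\hat{\mathbb E}[\sigma_k(\mathbf p)]/m_b$, or $\kappa_k=1/|\mathcal K_b|$ if $m_b=0$. These numbers sum to 1 in each cell, and $\hat{\mathbb E}[\hat g_k]=\hat{\mathbb E}[c_k+\kappa_kc_b]$ at every state. By (7), the function $V_k(y)=v_k(x_k)+\kappa_kv_b(x_b)$ satisfies

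$$\eta_k+\kappa_k\eta_b+V_k(y)=\hat{\mathbb E}[\hat g_k(y,\mathbf p)+V_k(y')\mid y].$$

Substitution now shows that the solutions of (3) and (4) are, up to constants,

$$\hat{\mathbb Q}_k(y,\mathbf p)=\hat g_k(y,\mathbf p)+\hat{\mathbb E}[V_k(y')\mid y,\mathbf p],\qquad \hat U_k(e,j)=u_k(j)+\kappa_ku_b(e).$$

We have $\sum_k\hat g_k=c$ and $\sum_kV_k=v$. By (9), the objective in (5) is therefore $-\mathbf w(\mathbf x)\cdot\mathbf m(\mathbf p)$ plus terms free of $\mathbf p$.

The difference of potentials in (6) equals $w_k(x_k)$, and

$$\mathbf w(\mathbf x)\cdot\mathbb E[\mathbf D\mid\mathbf H,\mathbf p^*,\mathbf s]=\sum_bw_b(x_b)p_b^*+\sum_n\sum_{k\in\mathcal K^{(n)}}w_k(x_k)\,r_k(\mathbf H_n,\mathbf p^*,\mathbf s_n).$$

Rule (6) maximizes this sum one cluster at a time. ∎

## Appendix B: Proof of Theorem 1

Let $\mathbb E^*$ denote expectation under the distributed policy, and put

$$W(\mathbf x)=\mathbf w(\mathbf x)\cdot\mathbb E^*[\mathbf D\mid\mathbf x],\qquad G(\mathbf x)=\max_{\mathbf p}\mathbf w(\mathbf x)\cdot\mathbf m(\mathbf p),\qquad L(\mathbf x)=\mathbf w(\mathbf x)\cdot\mathbf m.$$

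*Part (a).* A maximum is at least an average, and $\mathbf m(\mathbf 0)=\mathbf 0$. Lemma 1(b) therefore gives

$$W\ge G\ge\max\{L,0\}.$$

Average (9) over $T$ slots. The $v$ terms telescope to $O(1/T)$, so

$$\hat\theta-\hat\theta^*(\mathbf x)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E^*\big[(W-L)(\mathbf x(t))\mid\mathbf x(1)=\mathbf x\big]\ge0.\tag{11}$$

*Part (b).* Suppose that $\hat\theta^*(\mathbf x)=\hat\theta$. Let $C$ be a recurrent class of the distributed policy that is reachable from $\mathbf x$. Each state of $C$ has positive limiting frequency in (11), so

$$W=G=L\ge0\quad\text{on }C.\tag{12}$$

Choose $\mathbf z\in C$ with the smallest total content $\sum_iz_i$. A slot may bring no arrivals, so by minimality only empty queues can be served at $\mathbf z$. Their weights are nonpositive by (8). Hence $W(\mathbf z)\le0$, and (12) gives $G(\mathbf z)=L(\mathbf z)=0$.

Since $G(\mathbf z)=0$, the pattern $\mathbf 0$ is optimal in (5) at $\mathbf z$. Since $G(\mathbf z)=L(\mathbf z)$, so is every pattern that the base policy uses. This is a forbidden tie unless the base policy is always off.

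In that remaining case $\mathbf m=\mathbf 0$, so $G=0$ on $C$. Then $\mathbf 0$ is optimal throughout $C$, and uniquely so by hypothesis. Nothing is served in $C$, and therefore $\mathbf N\in C$. By (8) and (7),

$$w_i(N_i)=a_i\big(v_i(N_i)-v_i(N_i-1)\big)=a_i\big(c_i(N_i,0)-c_i(N_i-1,0)+w_i(N_i)\big)\ge a_iw_i(N_i).$$

As $a_i<1$, all weights at $\mathbf N$ are nonnegative. Every pattern thus attains $G(\mathbf N)=0$, which is again a forbidden tie.

*Part (c).* At $\mathbf x=\mathbf 0$, equation (1) gives $x_i'=\min\{A_i,N_i\}$ under every action. There are at least two actions, so the hypothesis never holds and the implication is true. ∎

## Appendix C: Proof of Theorem 2

Suppose that $\hat\theta^*(\mathbf x)=\hat\theta$ for some $\mathbf x$. By (11), there is a recurrent class $C$ satisfying (12). Taking state $\mathbf N$ and $\mathbf d=\mathbf 0$ in (9) gives $\theta_{\rm off}=\hat\theta+L(\mathbf N)$. It therefore suffices to show that $L(\mathbf N)=0$.

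Call BS $b$, its battery and its data buffers *used* if $m_b>0$. Since $m_k\le m_b$ for $k\in\mathcal K_b$, the function $L$ depends only on the used queues.

*Step 1 (Battery weights).* Subtracting (10) at $(j-1,0)$ from (10) at $(j,1)$ gives

$$v_b(j)-v_b(j-1)=(1-m_b)w_b(j)+m_bw_b(j-1),\qquad 1\le j\le N_E.$$

Let $D$ be Bernoulli with mean $m_b$ and independent of $A_b$. Then (8) yields $w_b(0)=-\gamma_b$ and

$$w_b(j)=\mathbb E\big[\mathbf I[j+A_b\le N_E]\,w_b(j+A_b-D)\big],\qquad 1\le j\le N_E.$$

Consider the walk that moves from $j$ to $j+A_b-D$, is killed if $j+A_b>N_E$, and stops at 0. It ends almost surely, because it can always reach 0 if $m_b>0$ and can always eventually be killed if $m_b=0$. Iterating the last equation gives $w_b(j)=-\gamma_bh(j)\le0$, where $h(j)$ is the probability of reaching 0 from $j$.

If $m_b>0$, then $h>0$. To reach 0 from $N_E$, the walk must survive its first step and then visit each $j<N_E$, since it descends by at most one at a time. Hence $h(N_E)\le a_bh(j)<h(j)$. For every used battery, therefore,

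$$w_b(j)<w_b(N_E)<0,\qquad 0\le j<N_E.\tag{13}$$

*Step 2 (An extremal state).* Choose $\mathbf z\in C$ by three criteria, in this order: fewest packets in the used buffers, fewest packets overall, and most energy in the used batteries.

A slot may bring no arrivals, so no packet can depart at $\mathbf z$. Since $w_k(0)=0$, it follows that $W(\mathbf z)=\sum_bw_b(z_b)p_b^*$. Each term is nonpositive, whereas $W(\mathbf z)\ge0$. Thus $L(\mathbf z)=W(\mathbf z)=0$, and by (13) every used BS is off at $\mathbf z$. Every used battery is full at $\mathbf z$, for otherwise a slot with an arrival at that battery alone would contradict the third criterion.

*Step 3 (The used buffers are full).* Let $S$ be the set of states in $C$ that agree with $\mathbf z$ on the used buffers. At any $\mathbf y\in S$, all used batteries are full. Otherwise (13) would give $L(\mathbf y)<L(\mathbf z)=0$, contrary to (12).

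Suppose that $\mathbf y\in C$ can move into $S$ in one slot. Energy arrivals are independent of the data transitions, so it can do so with no energy arrivals. The used batteries are full afterwards, so every used BS is off at $\mathbf y$. The used buffers cannot shrink in that slot, and hence $y_k\le z_k$ for each of them. The first criterion forces equality, so $\mathbf y\in S$.

Every state of $C$ leads to $\mathbf z$, so backward induction along a path gives $S=C$. If a used buffer were not full at $\mathbf z$, where its BS is off, a packet arrival would lead to a state of $C\setminus S$. Thus all used queues are full at $\mathbf z$, and $L(\mathbf N)=L(\mathbf z)=0$. ∎

## References

[1] Y. Cui, V. K. N. Lau, and Y. Wu, "Delay-aware BS discontinuous transmission control and user scheduling for energy harvesting downlink coordinated MIMO systems," *IEEE Trans. Signal Process.*, 2012. Numbering follows arXiv:1204.0199.

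[2] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. II, 3rd ed. Athena Scientific, 2007.

[3] R. A. Howard, *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[4] J. M. Norman, *Heuristic Procedures in Dynamic Programming*. Manchester University Press, 1972.

[5] T. J. Ott and K. R. Krishnan, "Separable routing: A scheme for state-dependent routing of circuit switched telephone traffic," *Ann. Oper. Res.*, vol. 35, 1992.

[6] B. Zhou, Y. Cui, and M. Tao, "Optimal dynamic multicast scheduling for cache-enabled content-centric wireless networks," arXiv:1504.04428, 2015.

[7] X.-R. Cao and X. Guo, "A unified approach to Markov decision problems and performance sensitivity analysis with discounted and average criteria: Multichain cases," *Automatica*, vol. 40, pp. 1749–1759, 2004.

[8] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, no. 12, 1992.

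[9] S. Meyn, "Stability and asymptotic optimality of generalized MaxWeight policies," *SIAM J. Control Optim.*, vol. 47, no. 6, 2009.
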